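\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{When Is the Bayesian Step-down Procedure Admissible\\ Under Additive Loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-sided tests for the coordinates of a normal mean vector with a known correlation matrix. Ghosh and Chakrabarti proved that their Bayesian Step Down (BSD) procedure is admissible when the individual losses are kept as a vector, and asked whether it stays admissible when they are added. We answer this for every dimension and every correlation matrix, under a mild condition on the tuning parameters. The procedure is admissible under the additive loss if and only if each coordinate is correlated with at most one other. The same criterion holds when type I errors cost more than type II errors. When they cost less, the procedure is admissible only under independence. If the criterion fails, another procedure makes more true discoveries on average without increasing any individual type I error probability. We also extend the vector loss theorem to losses added within groups of hypotheses. For almost every correlation matrix of order at least three, adding even two of the individual losses destroys admissibility. Corresponding results are obtained for the Maximum Residual Down procedure.
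\end{abstract}

\tableofcontents

\section{Introduction}

Multiple testing procedures are usually designed to control a global measure of type I error. Such control does not exclude the existence of a competitor that makes fewer errors at every parameter value. The question of admissibility goes back to the decision theoretic formulation of \citet{L57}, in which the loss of a procedure is the sum of the losses of its individual tests. It is a real concern under dependence. For correlated normal statistics and two-sided alternatives, \citet{CS08} showed that even the individual tests induced by common stepwise methods can be inadmissible.

Two procedures that avoid this defect are the Maximum Residual Down (MRD) method of \citet{CSX09} and the Bayesian Step Down (BSD) method of \citet{GC15}. The main theorem of the latter paper says that, for any known covariance matrix, the BSD method is admissible under the vector of individual $0$--$1$ losses. Its proof, like the one for MRD, uses the criterion of \citet{MT67} to treat one hypothesis at a time. Admissibility under the additive loss is a stronger property, because a competitor may then do worse on one hypothesis in order to do better on another. Whether the two methods have it was left open in Section 6 of \citet{GC15}.

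The closest later work is \citet{GC26a}; see also \citet{GC26b}. It establishes vector loss admissibility for a large class of residual-based procedures, and shows that these procedures are limits of Bayes rules for the additive loss. It records admissibility under that loss as still open. For one-sided alternatives, \citet{CS05a} proved additive loss admissibility of a step-down rule for two independent statistics. \citet{CS05b} showed that the one-sided step-up rule can be inadmissible although its individual tests are admissible. Their argument uses a property of limits of Bayes rules, and so that route is not available for BSD or MRD.

In this article we settle the question for the BSD method. \emph{Firstly}, we extend its admissibility theorem to losses that are added within groups (Theorem \ref{thm:adm}). This gives additive loss admissibility whenever each coordinate is correlated with at most one other. \emph{Secondly}, for every other correlation matrix we construct a uniform improvement that alters only three tests (Theorem \ref{thm:imp}). It increases no individual type I error probability, and so works for all error costs at once. \emph{Thirdly}, for almost every correlation matrix of order at least three, any two prescribed tests can be improved jointly. The vector loss is then the only grouped loss under which the method is admissible. \emph{Fourthly}, we determine the effect of the error costs, and find that equal costs are exactly the borderline case (Theorem \ref{thm:main}). Under independence the BSD method is admissible in every dimension, so its inadmissibility is caused by the way in which it handles dependence.

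Section 2 describes the model and the two procedures. Section 3 contains the admissibility results. Section 4 contains the improvements and the final characterization, and Section 5 has concluding remarks. The proofs are collected in the Appendix.

\section{Preliminaries and the step-down procedures}

Let $X\sim N_n(\theta,\Sigma)$, with $\theta\in\R^n$ unknown. As in \citet{GC15}, the coordinates are standardized, so that $\Sigma=(\sigma_{ij})$ is a known positive definite correlation matrix. We test
\[
H_{0j}:\theta_j=0\quad\text{against}\quad H_{Aj}:\theta_j\ne0,\qquad j=1,\dots,n.
\]
A procedure is a vector $\Phi=(\phi_1,\dots,\phi_n)$ of measurable functions with values in $[0,1]$, which give the rejection probabilities. The \emph{blocks} of $\Sigma$ are the connected components of the graph that joins $i$ and $j$ when $\sigma_{ij}\ne0$.

For $A\subset\{1,\dots,n\}$, write $x_A$ and $\Sigma_A$ for the corresponding subvector and principal submatrix. For $j\in A$, put
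\[
b_j^A=(\Sigma_A^{-1})_{jj},\qquad U_j^A(x)=(\Sigma_A^{-1}x_A)_j\big/\sqrt{b_j^A}.
\]
Thus $U_j^A$ is the standardized residual of $x_j$ given the other coordinates in $A$. Since $1/b_j^A$ is a conditional variance, $b_j^A\ge1$. The BSD statistics are posterior odds under the prior $(1-p)\delta_{\{0\}}+pN(0,V)$ for each mean. By Theorem 3.1 of \citet{GC15}, they equal
\[
S_j^A=\frac{p}{1-p}\,(1+Vb_j^A)^{-1/2}\exp\Big\{\frac{Vb_j^A}{2(1+Vb_j^A)}(U_j^A)^2\Big\}.
\]

\subsection{The two procedures}

Both procedures begin with the active set $A=\{1,\dots,n\}$.
\begin{enumerate}
\item The BSD procedure, with threshold $\delta>0$, stops if $\max_{j\in A}S_j^A\le\delta$. Otherwise it rejects the hypothesis attaining the maximum, deletes its index from $A$, and repeats.
\item The MRD procedure, with constants $C_1\ge\dots\ge C_n>0$, does the same with $|U_j^A|$ in place of $S_j^A$ and $C_{n-|A|+1}$ in place of $\delta$.
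\end{enumerate}
Hypotheses that are still active at the end are accepted. Ties form a null set and are ignored. We write $\Phi^A$ for the procedure started from the active set $A$; it is a function of $x_A$. Both procedures are equivariant under changes of sign of the coordinates.

We have $S_j^A>\delta$ if and only if $(U_j^A)^2>\chi(b_j^A)$, where
\begin{equation}\label{eq:chi}
\chi(b)=\Big(1+\frac1{Vb}\Big)\Big\{\log(1+Vb)+2\log\frac{\delta(1-p)}{p}\Big\}.
\end{equation}
Our admissibility results hold for all $p$, $V$ and $\delta$. The inadmissibility results for BSD assume that
\begin{equation}\label{eq:cond}
V\ge1\qquad\text{and}\qquad\delta\ge p/(1-p).
\end{equation}
That is, the slab variance is at least the noise variance, and the prior odds alone do not exceed the threshold. For the default $\delta=1$, the second condition reads $p\le1/2$. Put $c_j^A=\chi(b_j^A)^{1/2}$ for BSD and $c_j^A=C_{n-|A|+1}$ for MRD. Under (\ref{eq:cond}) these numbers are positive, and either procedure stops at $A$ exactly when $|U_j^A|\le c_j^A$ for all $j\in A$.

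\section{Admissibility under grouped and additive losses}

Let $\lambda>0$ be the cost of a type I error relative to a type II error. The $j$-th loss is
\[
L_j=\lambda I\{\theta_j=0\}\phi_j+I\{\theta_j\ne0\}(1-\phi_j).
\]
A partition $\cP$ of $\{1,\dots,n\}$ defines the grouped loss $(\sum_{j\in J}L_j)_{J\in\cP}$. A procedure is \emph{$(\cP,\lambda)$-admissible} if no other procedure has a risk that is at most as large in every component and at every $\theta$, and smaller somewhere. The partition into singletons gives the vector loss, for which $\lambda$ is irrelevant. The partition with one group gives the additive loss. Admissibility for a partition implies admissibility for every finer one.

We shall compare procedures through Laplace transforms. Let $P_0$ be the law of $X_A$ at $\theta=0$. A \emph{perturbation} of $\Phi^A$ is a family $\mu=(\mu_j)_{j\in A}$ of signed measures $d\mu_j=h_j\,dP_0$, where $h_j$ is bounded, $h_j\ge0$ on $\{\phi_j^A=0\}$, and $h_j\le0$ on $\{\phi_j^A=1\}$. Any procedure $\Psi$ gives the perturbation $h=\Psi-\Phi^A$. Conversely, $\Phi^A+\epsilon h$ is a procedure for small $\epsilon>0$. Perturbations form a convex cone. It contains all compactly supported families with bounded Lebesgue densities of the required signs. For $\theta\in\R^A$, put
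\[
M_j(\theta)=\int\exp(\theta^T\Sigma_A^{-1}x)\,d\mu_j(x)=\exp(\theta^T\Sigma_A^{-1}\theta/2)\,E_\theta h_j .
\]
Up to a positive factor, the reduction in the risk of a group $J$ is
\[
\Delta_J(\theta)=\sum_{j\in J:\,\theta_j\ne0}M_j(\theta)-\lambda\sum_{j\in J:\,\theta_j=0}M_j(\theta).
\]
A superscript, as in $M_j^\mu$, will identify the perturbation when necessary.

\subsection{Properties shared by the BSD and MRD procedures}

\begin{lem}\label{lem:res}
Let $j,k\in A$ be distinct, and let $\beta=(\Sigma_A^{-1})_{jk}/(b_j^Ab_k^A)^{1/2}$ and $A'=A\setminus\{k\}$. Then $U_k^A(X)$ is independent of $X_{A'}$, and
\begin{gather}
\theta^T\Sigma_A^{-1}x=\theta_{A'}^T\Sigma_{A'}^{-1}x_{A'}+U_k^A(\theta)U_k^A(x),\label{eq:split}\\
b_j^{A'}=(1-\beta^2)b_j^A,\qquad U_j^A=\sqrt{1-\beta^2}\,U_j^{A'}+\beta U_k^A.\label{eq:update}
\end{gather}
Moreover, the following hold for BSD under (\ref{eq:cond}) and for MRD.
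\begin{enumerate}
\item[(a)] If $\beta\ne0$, then $c_j^A>\sqrt{1-\beta^2}\,c_j^{A'}$.
\item[(b)] If $x_{A'}$ stays in a bounded set and $|U_k^A|$ is large enough, then $\Phi^A$ rejects $H_{0k}$ first and continues as $\Phi^{A'}$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix. \end{proof}

Consider next an active pair $A=\{1,2\}$ with $\sigma_{12}\ne0$. After a change of sign we may suppose that $\rho=-\sigma_{12}\in(0,1)$. Put $u_j=U_j^A$ and $\xi_j=\theta_j/\sqrt{1-\rho^2}$. Then $\theta^T\Sigma_A^{-1}x=\xi\cdot u$ and $u_2-\rho u_1=\sqrt{1-\rho^2}\,x_2$. Let
\[
c=c_1^A=c_2^A,\qquad d=\sqrt{1-\rho^2}\,c_2^{\{2\}},
\]
so that $0<d<c$ by Lemma \ref{lem:res}(a). The procedure accepts both hypotheses on the square $[-c,c]^2$. Outside it,
\begin{equation}\label{eq:pair}
\phi_1^A=1,\quad\phi_2^A=I\{|u_2-\rho u_1|>d\}\qquad\text{if }|u_1|>\max(c,|u_2|),
\end{equation}
and symmetrically with the indices exchanged. Since $(1+\rho)c>d$, the vertex $q=(c,-c)$ has a neighborhood in which both hypotheses are rejected off the square. We call $q$ the \emph{common corner} of the pair. With the original signs restored, it is still a vertex of the square.

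\subsection{Admissibility of the BSD procedure}

The main step is the case of a correlated pair. Its difficulty is that every half-plane $\{u_1>T\}$ contains acceptance points of both hypotheses. The classical method of letting the parameter tend to infinity \citep{B55,S56} therefore does not apply directly.

\begin{lem}\label{lem:pair}
Let $A=\{1,2\}$, $\sigma_{12}\ne0$ and $\lambda\ge1$. For any BSD or MRD procedure, a perturbation of $\Phi^A$ with $\Delta_A(\theta)\ge0$ for all $\theta$ is zero.
\end{lem}
\begin{proof} See Appendix. \end{proof}

\begin{thm}\label{thm:adm}
Suppose that, for each group $J\in\cP$ and each block $B$ of $\Sigma$, either $|J\cap B|\le1$, or $|B|=2$ and $\lambda\ge1$. Then the BSD procedure is $(\cP,\lambda)$-admissible for all $p$, $V$ and $\delta$.
\end{thm}
\begin{proof} See Appendix. \end{proof}

For the partition into singletons the hypothesis always holds, and the statement is Theorem 3.2 of \citet{GC15}. That case is used in our proof.

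\section{Uniform improvements and the characterization}

In this section $\Phi$ is the BSD procedure under (\ref{eq:cond}) or an MRD procedure, unless stated otherwise. The first lemma reduces the construction of improvements to small active sets.

\begin{lem}\label{lem:lift}
Let $\mu$ be a compactly supported perturbation of $\Phi^A$. There are a procedure $\Psi$ for all $n$ hypotheses and a function $w>0$ such that $\psi_j=\phi_j$ whenever $j\notin A$ or $\mu_j=0$, and
\[
E_\theta(\psi_j-\phi_j)=w(\theta)M_j(\theta_A),\qquad j\in A,\ \theta\in\R^n.
\]
\end{lem}
\begin{proof} See Appendix. \end{proof}

The next lemma shows that the restriction $\lambda\ge1$ in Theorem \ref{thm:adm} is necessary.

\begin{lem}\label{lem:cheap}
Let $A=\{1,2\}$, $\sigma_{12}\ne0$ and $\lambda<1$. For BSD under (\ref{eq:cond}), there is a compactly supported perturbation of $\Phi^A$ with $\Delta_A(0)=0$ and $\Delta_A(\theta)>0$ for all $\theta\ne0$.
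\end{lem}
\begin{proof} See Appendix. \end{proof}

Now let $A=\{1,2,3\}$ and $\sigma_{12}\ne0$. Keep the notation $u,\xi,c,q$ for the pair $\{1,2\}$, and put $z=U_3^A(x)$ and $\tau=U_3^A(\theta)$. Then $(u,z)$ and $(\xi,\tau)$ are linear coordinates for $x$ and $\theta$, and by (\ref{eq:split}),
\[
M_j(\theta)=\int e^{\xi\cdot u+\tau z}\,d\mu_j .
\]
Let $G(\theta)$ be the minimum of $M_1+M_2$ and of those $-M_j$, $j\in\{1,2\}$, for which $\xi_j=0$. If $G>0$, then the two tests make more rejections in total, while a true null among them is rejected less often. Note that $G^{\mu+\kappa\nu}\ge G^\mu+\kappa G^\nu$ for $\kappa>0$.

For large $|z|$, the common corner sweeps out an edge of both acceptance regions. A thin perturbation along this edge makes $G$ positive for $\xi\neq0$, except possibly at distant parameters near the plane $\tau=0$.

\begin{lem}\label{lem:edge}
For all sufficiently large $T$ and all $\epsilon\in(0,1)$, there is a compactly supported perturbation $\mu$ of $\Phi^A$, with $\mu_3=0$, such that every $\theta$ satisfies either
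\begin{equation}\label{eq:good}
G(\theta)\ge|\xi|^2e^{\xi\cdot q+T|\tau|}
\end{equation}
or
\begin{equation}\label{eq:bad}
|\xi|\ge1/\epsilon,\qquad|\tau|\le\epsilon|\xi|,\qquad|M_1|+|M_2|\le e^{\xi\cdot q+\epsilon|\xi|}.
\end{equation}
\end{lem}
\begin{proof} See Appendix. \end{proof}

The exceptional parameters can be covered by a second perturbation. It uses the fact that, under dependence, the set on which nothing is rejected moves with $z$.

\begin{lem}\label{lem:cover}
Suppose in addition that $\Sigma_A^{-1}$ has no zero entry. There are constants $K,\omega>0$ and a compactly supported perturbation $\nu$ of $\Phi^A$, with $\nu_3=0$, such that
\begin{align}
|M_1^\nu|+|M_2^\nu|&\le K|\xi|^2e^{K(|\xi|+|\tau|)}&&\text{for all }\theta,\label{eq:cover1}\\
G^\nu(\theta)&\ge e^{\xi\cdot q+\omega|\xi|}&&\text{if }|\xi|\ge1/\omega\text{ and }|\tau|\le\omega|\xi|.\label{eq:cover2}
\end{align}
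\end{lem}
\begin{proof} See Appendix. \end{proof}

\begin{thm}\label{thm:imp}
Let $\Phi$ be the BSD procedure under (\ref{eq:cond}) or an MRD procedure. Let $J$ be either
\begin{enumerate}
\item[(a)] a pair $\{i,j\}$ with $\sigma_{ij}\ne0$, such that $\Sigma_{\{i,j,k\}}^{-1}$ has no zero entry for some third index $k$, or
\item[(b)] a triple in which at least two of the three correlations are nonzero.
\end{enumerate}
Then there is a procedure $\Psi$, with $\psi_l=\phi_l$ for $l\notin J$, such that
\begin{align}
E_\theta\psi_l&\le E_\theta\phi_l&&\text{whenever }\theta_l=0,\label{eq:size}\\
\sum_{l:\,\theta_l\ne0}E_\theta\psi_l&>\sum_{l:\,\theta_l\ne0}E_\theta\phi_l&&\text{whenever }\theta_J\ne0.\label{eq:power}
\end{align}
In particular, if some group of $\cP$ contains $J$, then $\Phi$ is not $(\cP,\lambda)$-admissible for any $\lambda>0$.
\end{thm}
\begin{proof} See Appendix. \end{proof}

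We can now state the characterization.

\begin{thm}\label{thm:main}
Consider the BSD procedure under (\ref{eq:cond}), with $n$ and $\Sigma$ arbitrary.
\begin{enumerate}
\item[(a)] For $\lambda\ge1$, it is admissible under the additive loss if and only if every block of $\Sigma$ has at most two elements.
\item[(b)] For $\lambda<1$, it is admissible under the additive loss if and only if $\Sigma=I$.
\item[(c)] Let $n\ge3$, and suppose that neither $\Sigma$ nor the inverse of any $3\times3$ principal submatrix has a zero entry. Then the procedure is $(\cP,\lambda)$-admissible if and only if $\cP$ consists of singletons.
\end{enumerate}
Part (c) also holds for every MRD procedure. If $\Sigma$ has a single block and $\lambda\ge1$, then an MRD procedure is admissible under the additive loss if and only if $n\le2$.
\end{thm}
\begin{proof} See Appendix. \end{proof}

The hypothesis of (c) holds for almost every correlation matrix, and for every intraclass matrix with nonzero correlation. The intraclass, AR(1) and MA(1) matrices in the simulations of \citet{GC15} each have a single block. For any single block with $n\ge3$, every index belongs to a triple as in Theorem \ref{thm:imp}(b). Averaging the corresponding procedures gives one that satisfies (\ref{eq:size}) and has strictly smaller additive risk at \emph{every} $\theta\ne0$.

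\section{Concluding Remarks}

We have determined the correlation matrices and error costs for which the BSD procedure is admissible under the additive loss. The criterion in Theorem \ref{thm:main}(a) also decides admissibility for the two-component risk of \citet{CS05b}, which consists of the expected numbers of type I and type II errors. Indeed, domination for that risk implies additive domination, and the procedures in Theorem \ref{thm:imp} dominate for it.

The improving procedures are randomized, and our proofs give no useful lower bound on the size of the gain. The results are thus compatible with the good numerical performance reported in \citet{GC15,GC26b}. Some related questions are not settled here. We have not proved inadmissibility when (\ref{eq:cond}) fails, nor classified MRD procedures with $n\ge3$ when all blocks have at most two elements. For matrices outside the scope of Theorem \ref{thm:main}(c), some partitions strictly between the vector loss and the additive loss also remain undecided.

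\appendix
\section{Appendix}

Below, $C$ denotes a finite positive constant whose value may change. We use the following device of \citet{B55} and \citet{S56}: if a positive measure $\pi$ satisfies $\int e^{tf}d\pi\le Ce^{Kt}$ for all $t>0$, then $f\le K$ holds $\pi$-almost everywhere. We also use the fact that a convex cone in $\R^m$, other than $\R^m$ itself, lies in a closed half-space whose boundary passes through the origin.

\subsection*{Proof of Lemma \ref{lem:res}}

The residual $U_k^A(X)$ is uncorrelated with $X_{A'}$, and hence independent of it. Identity (\ref{eq:split}) is the formula for the inverse of a partitioned matrix. At the $j$-th unit vector, $U_k^A$ equals $\beta(b_j^A)^{1/2}$. Substituting this vector in (\ref{eq:split}), first for both $\theta$ and $x$ and then for $\theta$ only, gives (\ref{eq:update}).

Part (a) is immediate for MRD. For BSD it follows from (\ref{eq:update}), because $b\chi(b)$ is strictly increasing on $[1,\infty)$ whenever $\chi(1)>0$.

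For (b), put $z=U_k^A$. By (\ref{eq:update}), $U_j^A=\beta z+O(1)$ with $|\beta|<1$, which settles the MRD case. For BSD, $2\log S_j^A\le\beta^2z^2+O(|z|)$ as $|z|\to\infty$. Also $b_k^A=b_k^{A\setminus\{j\}}/(1-\beta^2)\ge1/(1-\beta^2)$. Since $V\ge1$, the coefficient of $z^2$ in $2\log S_k^A$ is
\[
\frac{Vb_k^A}{1+Vb_k^A}\ge\frac1{2-\beta^2}>\beta^2.
\]
Thus $S_k^A$ eventually exceeds $\delta$ and every other $S_j^A$. \qed

\subsection*{Proof of Lemma \ref{lem:pair}}

Regard $M_j$ as a function of $\xi$. By continuity, $M_1+M_2\ge0$ everywhere. On the first axis we also have $M_1-\lambda M_2\ge0$, and $M_1-M_2$ is a convex combination of these two expressions. Using the second axis and $\Delta_A(0)\ge0$ as well, we obtain
\begin{equation}\label{eq:ineq}
M_1+M_2\ge0,\quad M_1(t,0)\ge M_2(t,0),\quad M_2(0,t)\ge M_1(0,t),\quad(M_1+M_2)(0)=0 .
\end{equation}
It suffices to show that $\mu$ is carried by the square on which both hypotheses are accepted. There both measures are nonnegative, and the last relation forces them to vanish.

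For a BSD procedure with $\chi(1)\le0$, both hypotheses are rejected almost everywhere off this square, which may be empty. Then $\mu_1,\mu_2\le0$ off the square, and the inequality $M_1+M_2\ge0$ along the four half-axes shows that they vanish there. In all other cases (\ref{eq:pair}) holds with $0<d<c$, by the preceding proof.

Average $\mu$ over the map $u\mapsto-u$ and over the simultaneous exchange of coordinates and indices. This preserves (\ref{eq:ineq}) and the sign conditions, and the latter prevent cancellation. We may therefore assume that $\mu$ has both symmetries. Write $r=u_2-\rho u_1$.

\medskip\noindent\emph{Step 1: the support is bounded.}
Outside a sufficiently large square centered at the origin, $\phi_2^A=I\{|r|>d\}$. Let $\tilde\mu$ be the restriction of $\mu_2$ to that exterior region, and put
\[
F(t,s)=\int e^{tu_1+sr}d\tilde\mu,\qquad F_0(t)=F(t,0),\qquad F_1(t)=\frac1d\int re^{tu_1}d\tilde\mu .
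\]
These integrals are finite and continuous, because $\tilde\mu$ has Gaussian tails. For $s\ne0$, the function $k_s(r)=e^{sr}-\cosh(sd)-(r/d)\sinh(sd)$ is negative for $|r|<d$ and positive for $|r|>d$. Its sign is thus opposite to that of $\tilde\mu$, and for all $s$,
\begin{equation}\label{eq:chord}
F(t,s)=\cosh(sd)F_0(t)+\sinh(sd)F_1(t)-\int|k_s(r)|e^{tu_1}d|\tilde\mu| .
\end{equation}
Let $m(t)=1+\max_{|t'|\le t}\{|F_0(t')|+|F_1(t')|\}$. By (\ref{eq:chord}), $F(t,s)\le e^{d|s|}m(|t|)$.

By symmetry, the integral of $e^{tu_1+sr}$ against the exterior part of $\mu_1$ equals
\[
F\big(\rho t+(1-\rho^2)s,\;t-\rho s\big).
\]
For $|s|\le1$ this is at most $Ce^{C|t|}m(\rho|t|+1)$. The interior parts of $\mu_1$ and $\mu_2$ contribute at most $Ce^{C|t|}$ in absolute value. The first two inequalities in (\ref{eq:ineq}) therefore give
\begin{equation}\label{eq:rec}
F(t,s)\ge-Ce^{C|t|}m(\rho|t|+1)\quad(|s|\le1),\qquad F_0(t)\le Ce^{C|t|}m(\rho|t|+1).
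\end{equation}
Taking $s=0$ bounds $|F_0(t)|$. Taking $s=\pm1$ and using (\ref{eq:chord}) then bounds $|F_1(t)|$. Hence
\[
m(t)\le Ce^{Ct}m(\rho t+1),\qquad t\ge0.
\]
Fix $\rho'\in(\rho,1)$. For large $t$ we get $\log m(t)\le Ct+\log m(\rho't)$, and iteration yields $m(t)\le Ce^{Ct}$. Now (\ref{eq:chord}) and (\ref{eq:rec}) imply
\[
\int|k_1(r)|e^{tu_1}d|\tilde\mu|\le Ce^{C|t|},\qquad t\in\R .
\]
As $k_1(r)\ne0$ almost everywhere, $u_1$ is bounded on the support of $\mu_2$. Since $r$ is bounded where $\phi_2^A=0$, the positive part $\mu_2^+$ has bounded support. Finally, (\ref{eq:ineq}) gives $M_2(0,t)\ge0$, so $\int e^{tu_2}d\mu_2^-\le Ce^{C|t|}$ for all $t$. Thus $\mu_2$ has bounded support, and by symmetry so does $\mu_1$.

\medskip\noindent\emph{Step 2: the support lies in $[-c,c]^2$.}
Suppose not. Let $[-T,T]^2$, with $T>c$, be the smallest centered square that carries $\mu$, and let
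\[
W=\{u:\ c<u_1\le T,\ |u_2|<u_1\}.
\]
For $t>0$, and a small $\epsilon>0$ fixed below, define
\[
e_0=e^{-t(u_1-|u_2|)},\qquad e_-=e^{-\epsilon t(d+r)},\qquad e_+=I\{(1-\rho)T>d\}\,e^{-\epsilon t(d-r)}.
\]
The measure $\mu_1-\mu_2$ is even, and changes sign when the coordinates are exchanged. Therefore
\begin{align}
0\le(M_1-M_2)(t,0)&=\int_{|u_2|<u_1}2(\cosh tu_1-\cosh tu_2)\,d(\mu_1-\mu_2)\nonumber\\
&\le\int_We^{tu_1}(1-e_0)\,d(\mu_1-\mu_2)+Ce^{ct}.\label{eq:diff}
\end{align}

Consider a point of $[-T,T]^2\setminus W$ at which some hypothesis is accepted. Apart from a null set, either $u_1\le c$, or else $c<u_1<u_2$ and $u_1\le\rho T+d$. In the second case $r>0$, so $e^{tu_1}e_-\le e^{t(T-\epsilon d)}$. Moreover, $\rho T+d<T$ whenever $e_+\ne0$. Since $r$ is bounded on $[-T,T]^2$, we can fix $\epsilon>0$ and $\gamma\in(0,T-c)$ so that $e^{tu_1}e_\pm\le e^{t(T-\gamma)}$ at all these points. At the remaining points outside $W$, both measures are nonpositive. Each of $e^{tu_1}e_\pm$ is a nonnegative multiple of some $e^{\xi\cdot u}$. Hence $M_1+M_2\ge0$ gives
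\begin{equation}\label{eq:sum}
0\le\int_We^{tu_1}(e_-+e_+)\,d(\mu_1+\mu_2)+Ce^{t(T-\gamma)}.
\end{equation}
Adding (\ref{eq:diff}) and (\ref{eq:sum}), and using $\mu_1\le0$ on $W$, we find
\begin{equation}\label{eq:key}
\int_We^{tu_1}(1-e_0)\,d|\mu_1|+\int_We^{tu_1}(1-e_0-e_--e_+)\,d\mu_2\le Ce^{t(T-\gamma)}.
\end{equation}

On $W\cap\{|r|>d\}$ we have $\mu_2\le0$, while $e_-+e_+$ exceeds $1$ and tends to infinity with $t$. Here we use that $r<(1-\rho)T$ on $W$, so that $r>d$ can occur only when $e_+\ne0$.

On $W\cap\{|r|\le d\}$ we have $\mu_2\ge0$ and $e_0,e_\pm\in[0,1]$, and
\[
1-e_0-e_--e_+\ge(1-e_0)(1-e_-)(1-e_+)-e_0e_--e_0e_+-e_-e_+ .
\]
After multiplication by $e^{tu_1}$, the last three products are of the form $e^{tf}$, with $f$ equal to
\[
|u_2|-\epsilon(d+r),\qquad|u_2|-\epsilon(d-r),\qquad u_1-2\epsilon d,
\]
respectively. The last two products are present only if $(1-\rho)T>d$. Each function that is present is strictly less than $T$ on the compact set $\overline W\cap\{|r|\le d\}$. For the third this is clear. For the first two, equality requires $|u_2|=u_1=T$. As $(1+\rho)T>d$, this forces $r=(1-\rho)T$. That value differs from $-d$, and it differs from $d$ when $e_+\ne0$. After decreasing $\gamma$, we may thus absorb the three products in the right side of (\ref{eq:key}).

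We have shown that
\[
\sum_{j=1}^2\int_We^{t(u_1-T+\gamma)}g_{j,t}\,d|\mu_j|\le C,
\]
for functions $g_{j,t}\ge0$ with $\liminf_{t\to\infty}g_{j,t}\ge1$ almost everywhere. By Fatou's lemma, $\mu$ vanishes on $W\cap\{u_1>T-\gamma\}$. By symmetry it is carried by $[-T+\gamma,T-\gamma]^2$, contrary to the choice of $T$. \qed

\subsection*{Proof of Theorem \ref{thm:adm}}

For $j$ in a block $B$ we have $S_j^A=S_j^{A\cap B}$. The threshold is the same at all stages, and the procedure stops only when no active statistic exceeds it. Hence $\phi_j=\phi_j^B(x_B)$ almost everywhere.

Let $\Psi$ have no larger risk than $\Phi$, and let $\mu$ be the perturbation given by $\Psi-\Phi$. Fix a group $J$, a block $B$, and a parameter $\theta$ that vanishes outside $B$. Apply $\Delta_J\ge0$ at $\theta$, and also along a sequence tending to $\theta$ that agrees with $\theta$ on $B$ and has nonzero coordinates outside $B$. This gives
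\[
\Delta_{J\cap B}(\theta)-\lambda\sum_{j\in J\setminus B}M_j(\theta)\ge0,\qquad
\Delta_{J\cap B}(\theta)+\sum_{j\in J\setminus B}M_j(\theta)\ge0 .
\]
Hence $\Delta_{J\cap B}(\theta)\ge0$. For such $\theta$, $M_j$ is the transform of the marginal $\bar\mu_j$ of $\mu_j$ on $x_B$. The marginals $\bar\mu_j$, $j\in B$, form a perturbation of $\Phi^B$.

If $|J\cap B|=2$, these marginals vanish by Lemma \ref{lem:pair}. If $J\cap B=\{j\}$, we use Theorem 3.2 of \citet{GC15}: for any positive definite covariance matrix, each individual test of the BSD procedure is admissible under its $0$--$1$ loss. It follows that $\Delta_{\{j\}}$, and hence the transform of $\bar\mu_j$, vanishes identically. So $\bar\mu_j=0$ in this case too.

The sign of $\mu_j$ is determined by $x_B$, so $\bar\mu_j=0$ implies $\mu_j=0$. Since $J$ and $B$ were arbitrary, $\Psi=\Phi$ almost everywhere. \qed

\subsection*{Proof of Lemma \ref{lem:lift}}

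Write $d\mu_j=h_j\,dP_0$ and take $k\notin A$. Put $h_k'=0$ and
\[
h_j'=h_j(x_A)\,I\{T\le U_k^{A\cup\{k\}}\le T+1\},\qquad j\in A.
\]
For large $T$, Lemma \ref{lem:res}(b) shows that this is a compactly supported perturbation of $\Phi^{A\cup\{k\}}$. By independence, $E_\theta h_j'$ is $E_\theta h_j$ times a positive probability that does not depend on $j$. Add the missing indices one at a time in this way. Then add a small multiple of the resulting functions to $\Phi$. \qed

\subsection*{Proof of Lemma \ref{lem:cheap}}

Under (\ref{eq:cond}), $\chi(b)/b$ is decreasing by (\ref{eq:chi}). Comparing $b=1$ with $b=1/(1-\rho^2)$ gives $d\ge(1-\rho^2)c>(1-\rho)c$. Choose $c<s<T<d/(1-\rho)$. By (\ref{eq:pair}), near $(s,s)$ and near $(T,T)$ the hypothesis $H_{01}$ is accepted if $u_2>u_1$ and rejected if $u_1>u_2$. Choose also $\kappa\in(\sqrt\lambda,1)$ and $m\in(0,1)$ with $(1+m)s^2<T^2$.

For small $\eta>0$, consider the uniform probability distributions
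\begin{itemize}
\item $\pi_1$ on the triangle $\{(T-v_1,T-v_2):\ 0<\kappa v_1<v_2<v_1<\eta\}$,
\item $\pi_2$ on the disc of radius $\eta$ about $(c/2,-c/2)$,
\item $\pi_3$ on the part of the disc of radius $\eta$ about $(s,s)$ where $u_1>u_2$.
\end{itemize}
Let $\mu_1$ be the average of $\pi_1+m\pi_2-(1+m)\pi_3$ and its image under $u\mapsto-u$. Let $\mu_2$ be obtained from $\mu_1$ by exchanging the coordinates. This is a perturbation, and $M_j(0)=0$. By symmetry, it remains to prove that
\begin{equation}\label{eq:goal}
M_1(\xi)+M_2(\xi)>0\quad(\xi\ne0),\qquad M_1(t,0)>\lambda M_2(t,0)\quad(t\ne0).
\end{equation}

We first treat large arguments. In terms of the norm $N(\xi)=\max\{T|\xi_1+\xi_2|,\,c|\xi_1-\xi_2|/2\}$,
\[
M_j(\xi)\ge\tfrac m2e^{N(\xi)-2\eta|\xi|}-2e^{(s/T)N(\xi)+\eta|\xi|}.
\]
Next, $\int e^{tu_2}d\pi_1\le\kappa^{-2}\int e^{tu_1}d\pi_1$ for all $t$. For $t<0$ this holds because $u_2>u_1$. For $t\ge0$ it holds because $v_2>\kappa v_1$, the density of $v_1$ is proportional to $v_1$, and $\int_0^\eta ve^{-t\kappa v}dv\le\kappa^{-2}\int_0^\eta ve^{-tv}dv$. Consequently
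\[
M_1(t,0)-\lambda M_2(t,0)\ge(1-\lambda/\kappa^2)\cosh\{(T-\eta)t\}-3e^{(s+\eta)|t|}.
\]
Thus (\ref{eq:goal}) holds outside a ball whose radius is the same for all sufficiently small $\eta$.

On this ball, compare $M_j$ with
\[
F(\xi)=\cosh T(\xi_1+\xi_2)+m\cosh\tfrac c2(\xi_1-\xi_2)-(1+m)\cosh s(\xi_1+\xi_2).
\]
The power series shows that $F(\xi)\ge\omega|\xi|^2$ for some $\omega>0$. The functions $u\mapsto\{\cosh(\xi\cdot u)-1\}/|\xi|^2$ are uniformly Lipschitz for bounded $u$ and bounded $\xi\ne0$. Hence $M_j/F\to1$ uniformly on the punctured ball as $\eta\to0$. Since $\lambda<1$, (\ref{eq:goal}) holds there too for small $\eta$. \qed

\subsection*{Proof of Lemma \ref{lem:edge}}

Let $D$ be the quadrant of directions that point from $q$ into the square. Consider the bounded functions $f(w)$, supported in the unit disc, that are nonnegative on $D$ and nonpositive off $D$. Their moments of orders $0$, $1$ and $2$ form a convex cone in $\R^6$, and this cone is all of $\R^6$. Otherwise some nonzero polynomial of degree at most two would be nonnegative on $D$ and nonpositive off $D$ within the disc. It would vanish on the two sides of $D$, and so be a multiple of $w_1w_2$. But such a multiple has the same strict sign inside $D$ and inside $-D$.

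We can therefore choose $f_1,f_2$ of this kind whose transforms $F_j(\xi)=\int e^{\xi\cdot w}f_j(w)\,dw$ satisfy
\[
|F_j(\xi)-Q_j(\xi)|\le C|\xi|^3e^{|\xi|},\qquad|F_j(\xi)|\le C|\xi|^2e^{|\xi|},
\]
where $Q_1=2\xi_1^2-\xi_2^2$ and $Q_2=2\xi_2^2-\xi_1^2$. Note that $Q_1+Q_2=|\xi|^2$, and that $Q_j=-|\xi|^2$ when $\xi_j=0$.

For $|s|<1$ put $r=1-|s|$. Give $\mu_j$ the Lebesgue density
\[
5\eta^{-4}f_j\Big(\frac{u-q}{\eta r}\Big)\qquad\text{at the points }(u,\pm T+s),
\]
and density zero elsewhere. For large $T$ and small $\eta$ this is a perturbation, by Lemma \ref{lem:res}(b) and the defining property of $q$. Its transform is
\begin{equation}\label{eq:transform}
M_j=10\cosh(T\tau)\,e^{\xi\cdot q}\int_{-1}^1\eta^{-2}r^2F_j(\eta r\xi)e^{\tau s}ds .
\end{equation}
Write the integral as $Q_j(\xi)Z(\tau)+E_j$, where $Z(\tau)=\int_{-1}^1r^4e^{\tau s}ds\ge2/5$. Then
\[
|E_j|\le C\eta|\xi|^3e^{|\tau|}\int_0^1r^5e^{-(|\tau|-\eta|\xi|)r}dr .
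\]

Put $\bar\tau=1+|\tau|$. Restricting the integral that defines $Z$ to $r\le1/\bar\tau$ shows that $Z(\tau)\ge e^{|\tau|-1}\bar\tau^{-5}/5$. Suppose that $\eta|\xi|\le a\bar\tau$, where $0<a\le1/2$. Then $|\tau|-\eta|\xi|\ge\bar\tau/2-1$, and so
\[
|E_j|\le C\eta|\xi|^3e^{|\tau|}\bar\tau^{-6}\le Ca|\xi|^2Z(\tau).
\]
The constant depends only on $f_1$ and $f_2$. Fix $a$ so that $Ca\le1/4$. Then (\ref{eq:transform}) gives $G\ge5\cosh(T\tau)e^{\xi\cdot q}|\xi|^2Z(\tau)$, which implies (\ref{eq:good}).

If instead $\eta|\xi|>a\bar\tau$, then $|\xi|>a/\eta$ and $|\tau|<\eta|\xi|/a$. In this case (\ref{eq:transform}) gives
\[
|M_1|+|M_2|\le C|\xi|^2\exp\big\{\xi\cdot q+\eta\big(1+(T+1)/a\big)|\xi|\big\}.
\]
For given $T$ and $\epsilon$, all three assertions in (\ref{eq:bad}) follow once $\eta$ is small enough. \qed

\subsection*{Proof of Lemma \ref{lem:cover}}

By (\ref{eq:update}), $U_j^A=\alpha_j(u_j-\gamma_jz)$ for $j=1,2$, where $0<\alpha_j<1$ and $\gamma_j\ne0$. Change the signs of $x_1$ and $x_2$ so that $\gamma_1,\gamma_2>0$. Put $a_j=c_j^A/\alpha_j$; then $a_j>c$ by Lemma \ref{lem:res}(a). Choose $z_0\in(0,c_3^A)$ so small that the numbers $g_j=\gamma_jz_0$ satisfy $3g_j<a_j-c$. Finitely many values of $z_0$ will be excluded below. Write $a=(a_1,a_2)$ and $g=(g_1,g_2)$. At the level $z=z_0$, the set on which nothing is rejected is the rectangle
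\begin{equation}\label{eq:rect}
|u_1-g_1|\le a_1,\qquad|u_2-g_2|\le a_2 .
\end{equation}
By Lemma \ref{lem:res}(b), there is a level $z_1$ such that $H_{03}$ is rejected first in a neighborhood of $\{(u,z_1):|u|\le2|a|\}$.

Call a point \emph{$j$-stable} if $\phi_j^A$ is constant near it. Give it the sign $\varsigma=1$ if $H_{0j}$ is accepted there, and $\varsigma=-1$ otherwise. We first build $\nu_j$ from finitely many atoms at $j$-stable points, with these signs.

\medskip\noindent\emph{Step 1: cancelling moments within a level.}
Let $j\in\{1,2\}$, and let $(u^*,z)$ be $(g-a,z_0)$ or $(q,z_1)$. We claim that the vectors $\varsigma(1,u_1,u_2)$, taken over the $j$-stable points $(u,z)$ with $u$ in any given neighborhood of $u^*$, generate $\R^3$ as a convex cone. If not, there is a nonzero affine function $\ell(u)$ with $\varsigma\ell(u)\ge0$ at all these points.

At $(q,z_1)$, the function $\ell$ must vanish along two adjacent sides of the square, which is impossible.

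At $(g-a,z_0)$, take $j=1$; the other case is symmetric. Let $\Lambda$ be the line $\{U_1^A=-c_1^A,\ z=z_0\}$, which contains the left side of (\ref{eq:rect}). The test $\phi_1^A$ changes across that side, so $\ell$ is a nonzero multiple of $u_1-g_1+a_1$. At the points of $\Lambda$ below the rectangle,
\[
|U_1^A|=c_1^A,\qquad|U_2^A|>c_2^A,\qquad|U_3^A|<c_3^A.
\]
Near each such point, $H_{02}$ is therefore rejected first, and $\phi_1^A=\phi_1^{\{1,3\}}$. The latter test is locally constant off finitely many planes, all parallel to the $x_2$-axis. The plane $\{U_1^A=-c_1^A\}$ is not parallel to that axis, because $(\Sigma_A^{-1})_{12}\ne0$. Hence each of the finitely many planes contains $\Lambda$ for at most one value of $z_0$. Exclude these values. Then $\Lambda$ contains $1$-stable points arbitrarily close to $(g-a,z_0)$. Near any of them $\varsigma$ is constant while $\ell$ takes both signs. This contradiction proves the claim.

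\medskip\noindent\emph{Step 2: placing the atoms.}
At level $z_0$, give $\nu_j$ unit masses at $P_j$ and $P_j'$, where
\begin{align*}
P_1&=(a_1+g_1/2,\ a_2),&P_1'&=(a_1+g_1/2,\ 2g_2-a_2),\\
P_2&=(a_1,\ a_2+g_2/2),&P_2'&=(2g_1-a_1,\ a_2+g_2/2).
\end{align*}
These points are interior to (\ref{eq:rect}). Let $N_2$ be obtained from $q$ by increasing the modulus of its first coordinate to $a_1+g_1/4$. Let $N_1$ be obtained from $q$ by increasing the modulus of its second coordinate to $a_2+g_2/4$. By (\ref{eq:pair}), both hypotheses are rejected near $(N_j,z_1)$. Give $\nu_j$ mass $-1$ at that point.

By Step 1, we can add finitely many correctly signed atoms, arbitrarily close to $(g-a,z_0)$ and $(q,z_1)$, so that each $\nu_j$ has zero mass and zero first moments on each of the two levels. Finally, add the image of the whole configuration under $x\mapsto-x$. Taylor's formula in $\xi$, applied on each level, gives (\ref{eq:cover1}).

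\medskip\noindent\emph{Step 3: the outermost atoms.}
Let $\Pi$ be the convex hull of the eight points $\pm P_j,\pm P_j'$. It contains the rectangles
\[
\{|u_1|\le a_1+g_1/2,\ |u_2|\le a_2-2g_2\},\qquad\{|u_1|\le a_1-2g_1,\ |u_2|\le a_2+g_2/2\}.
\]
Hence $q$, $N_1$, $N_2$ and $a-3g$ are interior points of $\Pi$. So is $a-g$, since it lies strictly between $a-3g$ and $a+g/4=(P_1+P_2)/2$. We may thus assume that all the atoms supplied by Step 1 have $u$ in the interior of $\Pi$, with $|u_1|<a_1$ and $|u_2|<a_2$. Consequently there is $\omega_1>0$ with the following properties.
\begin{itemize}
\item For every $\xi$, the maximum of $\xi\cdot u$ over the positive atoms of $\nu_1$ and $\nu_2$ exceeds both $\xi\cdot q$ and the maximum over their negative atoms by at least $\omega_1|\xi|$.
\item If $\xi_j=0$, the maximum of $\xi\cdot u$ over the negative atoms of $\nu_j$ exceeds both $\xi\cdot q$ and the maximum over its positive atoms by at least $\omega_1|\xi|$.
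\end{itemize}
For the second property with $j=2$, note that the positive atoms of $\nu_2$ have $|u_1|\le a_1$, whereas $\pm N_2$ have $|u_1|=a_1+g_1/4$. The case $j=1$ is symmetric. Since $z$ is bounded on the atoms, the two properties give (\ref{eq:cover2}) for small $\omega$.

It remains to spread each atom uniformly over a ball of a common small radius in the coordinates $(u,z)$. By stability, the result is a perturbation. Both transforms are multiplied by the same factor, which lies between $1$ and $e^{|\xi|+|\tau|}$. Thus (\ref{eq:cover2}) persists, and so does (\ref{eq:cover1}) with a larger $K$. \qed

\subsection*{Proof of Theorem \ref{thm:imp}}

By Lemma \ref{lem:lift}, it suffices to find a triple $A\supset J$ and a compactly supported perturbation of $\Phi^A$, with zero components outside $J$, such that
\begin{equation}\label{eq:target}
\sum_{j\in J}M_j(\theta)>0\quad\text{if }\theta_J\ne0,\qquad M_j(\theta)\le0\quad\text{if }\theta_j=0 .
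\end{equation}
Indeed, dropping the nonpositive terms with $\theta_j=0$ from the sum gives (\ref{eq:power}). We label $A$ as $\{1,2,3\}$.

\medskip\noindent\emph{Case (a).}
Let $J=\{1,2\}$. Take $\nu,K,\omega$ from Lemma \ref{lem:cover}, and let $D$ be the parameter region in (\ref{eq:cover2}). Outside $D$ we have $|\xi|\le(1+|\tau|)/\omega$. With $K'=(K+|q|)/\omega$, (\ref{eq:cover1}) therefore gives
\[
|M_1^\nu|+|M_2^\nu|\le Ke^{K'}|\xi|^2e^{\xi\cdot q+(K+K')|\tau|}\qquad\text{outside }D .
\]
Put $\kappa=e^{-K'}/(2K)$. Take $\mu$ from Lemma \ref{lem:edge}, with $T\ge K+K'$ and with $\epsilon<\omega/2$ so small that $\kappa e^{\omega/(2\epsilon)}>1$. Consider $\mu+\kappa\nu$.

Outside $D$, (\ref{eq:bad}) cannot hold. So (\ref{eq:good}) holds, and $G^{\mu+\kappa\nu}\ge\frac12|\xi|^2e^{\xi\cdot q+T|\tau|}$. At a point of $D$ satisfying (\ref{eq:good}), both $G^\mu$ and $G^\nu$ are positive. At a point of $D$ satisfying (\ref{eq:bad}),
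\[
G^{\mu+\kappa\nu}\ge e^{\xi\cdot q}\big(\kappa e^{\omega|\xi|}-e^{\epsilon|\xi|}\big)>0 .
\]
This proves (\ref{eq:target}).

\medskip\noindent\emph{Case (b), with one zero correlation.}
Suppose that $\sigma_{23}=0$ and $\sigma_{12}\sigma_{13}\ne0$. The off-diagonal entries of $\Sigma_A^{-1}$ are proportional to $-\sigma_{12}$, $-\sigma_{13}$ and $\sigma_{12}\sigma_{13}$, and so are nonzero. Case (a) applies to both $\{1,2\}$ and $\{1,3\}$. The sum of the two perturbations satisfies (\ref{eq:target}) for $J=A$.

\medskip\noindent\emph{Case (b), with no zero correlation.}
Each $k\in A$ can now play the role of the third index in Lemma \ref{lem:edge}. Let $\xi^k,\tau^k,q^k$ be the corresponding quantities. Then $\xi^k=0$ only if $\theta$ lies on the $k$-th axis, and $\tau^k$ is a positive multiple of $(\Sigma_A^{-1}\theta)_k$.

For every $\theta\ne0$, some $k$ has both $\xi^k\ne0$ and $\tau^k\ne0$. If $\theta$ lies on no axis, this follows from $\Sigma_A^{-1}\theta\ne0$. If it lies on the $i$-th axis, take $k\ne i$ with $(\Sigma_A^{-1})_{ki}\ne0$. Such a $k$ exists because $\Sigma_A$ is not block diagonal. By compactness of the unit sphere, there is $\omega>0$ such that, for every $\theta$, some $k$ satisfies
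\begin{equation}\label{eq:strong}
|\xi^k|\ge\omega|\theta|,\qquad|\tau^k|\ge\omega|\theta| .
\end{equation}
Fix $K$ with $(1+|q^k|)|\xi^k|\le K|\theta|$ for all $k$ and $\theta$. Let $\mu$ be the sum of the three perturbations from Lemma \ref{lem:edge}, with a common $T$ and a common $\epsilon<\min(1,\omega/K)$. An index satisfying (\ref{eq:strong}) cannot satisfy (\ref{eq:bad}). Each component $\mu_j$ receives contributions from only two of the three perturbations. With $E(\theta)=2e^{K|\theta|}I\{|\theta|\ge1/(K\epsilon)\}$, we therefore have
\begin{equation}\label{eq:three}
\sum_jM_j^\mu\ge\omega^2|\theta|^2e^{(T\omega-K)|\theta|}-E(\theta),\qquad M_j^\mu\le E(\theta)\quad\text{if }\theta_j=0 .
\end{equation}

We next construct a correction $\nu$ that does not depend on $T$ or $\epsilon$. To define $\nu_j$, use the coordinates $(u,z)$ in which $j$ is the third index. Put mass $1$ at the origin and mass $-1/8$ at each of the eight points $(\pm s,\pm s,\pm s')$. Given $s$, Lemma \ref{lem:res}(b) allows us to choose $s'\ge s$ so that $H_{0j}$ is rejected near these eight points. It is accepted near the origin. Spreading the atoms over small balls of a common radius gives a perturbation with
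\[
M_j^\nu=-B_j(\theta)\big\{\cosh(s\xi_1^j)\cosh(s\xi_2^j)\cosh(s'\tau^j)-1\big\},\qquad1\le B_j(\theta)\le e^{C|\theta|}.
\]
Thus $M_j^\nu\le0$. Fix $s$ so large that $M_j^\nu\le-e^{2K|\theta|}$ for $|\theta|\ge1$. Then fix $K'\ge K$ such that $\sum_j|M_j^\nu|\le K'|\theta|^2e^{K'|\theta|}$ for all $\theta$.

Take $\kappa=\omega^2/(2K')$ and a large $T\ge(K+K')/\omega$. By (\ref{eq:three}),
\[
\sum_jM_j^{\mu+\kappa\nu}\ge\tfrac12\omega^2|\theta|^2e^{K'|\theta|}-E(\theta),
\]
and, when $\theta_j=0$,
\[
M_j^{\mu+\kappa\nu}\le E(\theta)-\kappa e^{2K|\theta|}I\{|\theta|\ge1\}.
\]
Since $E$ vanishes for $|\theta|<1/(K\epsilon)$, these bounds give (\ref{eq:target}) when $\epsilon$ is small enough. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

The admissibility assertions for BSD are cases of Theorem \ref{thm:adm}. A block with at least three elements contains an index that is correlated with two others. Theorem \ref{thm:imp}(b) then gives the converse in (a). If $\Sigma\ne I$, some pair is correlated, and Lemmas \ref{lem:cheap} and \ref{lem:lift} give the converse in (b). Under the hypothesis of (c), Theorem \ref{thm:imp}(a) applies to every pair, which gives the converse in (c).

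For MRD, the inadmissibility assertions follow from Theorem \ref{thm:imp} in the same way. Theorem 3.1 of \citet{CSX09} states that each individual MRD test is admissible; \citet{GC26a} cover arbitrary positive constants. This treats the partition into singletons and the case $n=1$. Lemma \ref{lem:pair} treats a single block with $n=2$. \qed

\end{document}
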